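\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\INN}[1]{\mathrm{INN}_{#1}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Diffc}{\mathrm{Diff}^\infty_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
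\DeclareMathOperator{\vol}{vol}

\title{A Jacobian criterion for the universal approximation property\\ of invertible neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible neural network (INN) alternates invertible affine maps with layers from a prescribed family of bijections. Which families give universal approximators? Ishikawa et al.\ reduced this question to the approximation of all single-coordinate transformations, and later work found sufficient conditions for particular designs. We give a necessary and sufficient condition on the layers themselves. In dimension at least two and under mild regularity, INNs approximate all diffeomorphisms, uniformly or in a Sobolev norm of positive order, if and only if some layer has a non-constant Jacobian determinant. Otherwise the smooth diffeomorphisms they approximate are exactly the affine ones or exactly those of constant Jacobian. In $L^p$ with $p<\infty$, one non-affine layer is necessary and sufficient. The uniform result covers piecewise $C^1$ homeomorphisms and, when inverse layers are available, all locally bi-Lipschitz ones. We also show that, on a compact set, a smooth diffeomorphism is one autonomous flow followed by an affine map. We apply the results to affine coupling flows, neural ODEs and piecewise affine layers.
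\end{abstract}

\section{Introduction}

\emph{Invertible neural networks} (INNs) are built by composing simple bijections of $\Rd$, called flow layers, with invertible affine maps. They underlie normalizing flows and other methods that need both a map and its inverse. Coupling flows \cite{Dinh} and neural ordinary differential equations (NODEs) \cite{Chen} are the standard examples. Each design obtains invertibility by a severe restriction on the form of a layer, so one has to ask which maps the compositions can approximate.

Ishikawa, Teshima, Tojo, Oono, Ikeda and Sugiyama \cite{Ishikawa}, extending \cite{Teshima}, gave a general reduction. Their main theorem says that an INN is universal for diffeomorphisms in the Sobolev space $W^{r,p}$ if and only if it is universal for flow endpoints, for triangular maps, or for single-coordinate transformations. Each of these classes is infinite-dimensional, and a separate construction is still needed for every architecture. Later results \cite{Lyu,DuanCai,CaiDuan} supply such constructions for further families, but they give only sufficient conditions.

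In this work, we determine which families are universal, and which smooth diffeomorphisms the other families approximate. There are two evident obstructions: compositions of affine maps are affine, and compositions of maps with constant Jacobian have constant Jacobian. We prove that for regular layers there is no third. One fixed layer, without any trainable parameter, is therefore enough for universality.

There are two difficulties. (i)~A fixed layer comes with no flow, and in general with no inverse. (ii)~The layers used in practice need not have a second derivative that detects their nonlinearity. For the first, we magnify the layer near a point. This produces a quadratic vector field whose flow the networks approximate, and a Lie algebra computation does the rest. For the second, we recover quadratic fields from rough layers by anisotropic magnification and by composing randomly translated copies of a map. A large-deviation estimate makes the random composition accurate at every point, as the uniform norm requires.

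\paragraph{Our contributions.}
\begin{enumerate}
\item We classify regular families of layers by their approximation power (Theorem~\ref{thm:main}). For $r\ge1$ and $p<\infty$ our hypotheses are weaker than those of \cite[Theorem~1]{Ishikawa}. The classification also gives exact criteria for distributional universality (Corollary~\ref{cor:dist}).
\item In the full generality of \cite[Theorem~1]{Ishikawa}, we replace its infinite-dimensional test classes by one test map (Theorem~\ref{thm:test}).
\item We replace the decomposition into an unspecified number of flow endpoints, on which that theorem rests, by a decomposition with one flow endpoint (Theorem~\ref{thm:oneflow}).
\item We show that a single fixed affine coupling layer generates a Sobolev universal model without padding. We answer a question of Cai and Duan \cite{CaiDuan} for Lipschitz vector fields, and we find an arithmetic criterion for piecewise affine layers (Section~\ref{sec:app}).
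\end{enumerate}

\paragraph{Notation.}
Throughout, $d\ge2$, $r\ge0$ is an integer, and $r_*:=\max\{r,1\}$. We write $x=(x_1,x')\in\R\times\R^{d-1}$ and $s_+:=\max\{s,0\}$. The group of invertible affine maps is $\Aff$, and $\Aff^+$ is its orientation-preserving part. The \emph{Jacobian} of $f$ is $J_f:=|\det Df|$; we call it constant if it is constant almost everywhere. The flow of a vector field $v$ is $\phi_v^t$. Smooth means $C^\infty$, and a \emph{mollifier} is a smooth compactly supported probability density. We write $V\Subset U$ if $V$ is open and has compact closure in $U$.

\section{Preliminaries and Related Work}

This section fixes the models and the notions of approximation, and then compares our results with the literature.

\subsection{Invertible Layers}

A \emph{layer} is a measurable bijection of $\Rd$ under which the preimage of every null set is null.

\begin{definition}[Piecewise diffeomorphisms]\label{def:pw}
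A layer $g$ is a \emph{piecewise $C^k$-diffeomorphism} if there is a locally finite family of disjoint open sets $V_i$, whose union has full measure, such that $g$ agrees on $V_i$ with a $C^k$-diffeomorphism $g_i$ defined on a neighborhood of $\overline{V_i}$.
\end{definition}

Continuity is not part of this definition. Every layer that is a piecewise $C^k$-diffeomorphism in the sense of \cite{Ishikawa} satisfies it.

\subsection{Invertible Neural Networks (INNs)}

\begin{definition}[INNs]
For a set $\cG$ of layers, put
\[
\INN{\cG}:=\{W_0\circ g_1\circ W_1\circ\dots\circ g_n\circ W_n : n\ge0,\ g_i\in\cG,\ W_i\in\Aff\}.
\]
We call its elements \emph{networks}.
\end{definition}

\begin{remark}
The class in \cite{Ishikawa} omits the innermost affine map, so ours is their class for $\cG\cup\{\Id\}$. Suppose that their class approximates in $W^{r,\infty}$ some $C^{r_*}$-diffeomorphism $\sigma$ of $\Rd$, for example a layer. Then it is $W^{r,\infty}$-universal whenever ours is: approximate $f\circ\sigma^{-1}$ and $\sigma$ separately and compose, as in Lemma~\ref{lem:comp}.
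\end{remark}

\subsection{Universal Approximation Properties}

\begin{definition}[Functional universality]
A set $\mathcal M$ of maps \emph{approximates} $f\colon U\to\Rd$ \emph{in $W^{r,p}$} if, for all $V\Subset U$ and $\eps>0$, some $F\in\mathcal M$ satisfies $\|F-f\|_{W^{r,p}(V)}<\eps$. It is \emph{$W^{r,p}$-universal} for a class of maps if it approximates each of them. We write $L^p$ for $W^{0,p}$.
\end{definition}

As in \cite{Ishikawa}, the main target class $\cD^k$ consists of the $C^k$-diffeomorphisms $f\colon U\to f(U)\subset\Rd$ whose domain $U\subset\Rd$ is open and $C^k$-diffeomorphic to $\Rd$. The group of smooth diffeomorphisms of $\Rd$ that equal $\Id$ outside a compact set is $\Diffc$.

\begin{definition}[Distributional universality]
A model $\mathcal M$ is \emph{weakly universal} if, for every absolutely continuous probability measure $\nu$, the set $\{F_*\nu:F\in\mathcal M\}$ is weakly dense in the probability measures on $\Rd$. It is \emph{TV-universal} if, for every such $\nu$, the total variation closure of this set contains all absolutely continuous probability measures.
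\end{definition}

\subsection{Related Work}

For coupling flows, \cite{Teshima,Ishikawa} prove that affine coupling layers are $L^p$-universal, $p<\infty$, when their scale and shift functions range over a universal class. Lyu et al.\ \cite{Lyu} obtain $C^k$-universality after padding the input with a zero coordinate. Draxler et al.\ \cite{Draxler} show that volume-preserving flows are not distributionally universal. The $L^p$-density of diffeomorphisms goes back to Brenier and Gangbo \cite{BG}.

The results closest to ours are those of Duan and Cai \cite{DuanCai} and Cai and Duan \cite{CaiDuan}. They compose the flows of affine vector fields with the flows of $\pm v$ for one nonlinear field $v$. By \cite[Theorem~2.6]{CaiDuan}, these compositions approximate orientation-preserving diffeomorphisms uniformly in two situations: when $v$ is locally Lipschitz and acts coordinatewise, and when $v$ is $C^1$ and integrable, with nonzero integral and with $|x|^d|Dv(x)|$ bounded. They observe that vanishing divergence is an obstruction, and they ask for weaker sufficient conditions. Theorem~\ref{thm:node}(b) gives the exact condition for Lipschitz $v$. Our main theorem also treats layers that come from no flow, and it controls derivatives.

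On the number of autonomous flows, Rouhvarzi and Kratsios \cite{RK} show that single flows are nowhere dense on the cube. They bound, in terms of $d$, the number of flows needed for a compactly supported diffeomorphism of the open cube, and they leave open a bound for general diffeomorphisms of the cube. Liu, L\"u and Zuazua \cite{LLZ} give an explicit obstruction for one flow. Theorem~\ref{thm:oneflow} shows that two flows suffice when trajectories may leave the cube. It says nothing about flows confined to the cube.

In the theory of transformation groups, Le Roux \cite{LeRoux} proved that the volume-preserving homeomorphisms form a maximal closed subgroup of the identity component of the homeomorphism group of a closed triangulable manifold. Kwakkel and Tal \cite{KT} studied closed groups of homeomorphisms of the sphere that contain the rotations. Edo \cite{Edo} proved an algebraic relative of our theorem, for closed groups of polynomial automorphisms that strictly contain the affine group.

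Several of our tools are known. Generating vector fields from shears is the method of Anders\'en and Lempert \cite{Andersen,AL}, and degeneration by diagonal conjugation is familiar from the algebraic setting of \cite{Edo}. Lie brackets were applied to neural ODEs in \cite{CLT,AS}. We claim no novelty for the Lie algebra computation in Lemma~\ref{lem:lie}. The conjugacy in Lemma~\ref{lem:oneflow} is the classical linearization of a contraction \cite{Sternberg}, and Lemma~\ref{lem:lp} adapts the encoder--decoder construction of \cite{Park}.

\section{General Framework}

We first state the results on functional universality, and then their consequences for distributions.

\subsection{Classification of Universal Approximation Properties}

\begin{definition}[Regular families]\label{def:reg}
A set $\cG$ of layers is \emph{$r$-regular} if every $g\in\cG$ satisfies the following condition.
\begin{itemize}
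\item For $r=0$: $g$ is a homeomorphism, and either $g$ is a piecewise $C^1$-diffeomorphism, or $g$ is locally bi-Lipschitz and $g^{-1}\in\INN{\cG}$.
\item For $r=1$: $g$ is a $C^1$-diffeomorphism and a piecewise $C^2$-diffeomorphism.
\item For $r\ge2$: $g$ is a $C^r$-diffeomorphism.
\end{itemize}
\end{definition}

\begin{theorem}[Jacobian criterion]\label{thm:main}
Let $p\in[1,\infty]$ and let $\cG$ be $r$-regular.
\begin{enumerate}[(A)]
\item Suppose that $r\ge1$ or $p=\infty$.
\begin{enumerate}[1.]
\item If every layer is affine, then $\INN{\cG}$ approximates $f\in\cD^\infty$ in $W^{r,p}$ if and only if $f$ is affine.
\item If every layer has constant Jacobian and some layer is not affine, then $\INN{\cG}$ approximates $f\in\cD^\infty$ in $W^{r,p}$ if and only if $f$ has constant Jacobian.
\item If some layer has non-constant Jacobian, then $\INN{\cG}$ is $W^{r,p}$-universal for $\cD^{r_*}$.
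\end{enumerate}
\item Suppose that $r=0$ and $p<\infty$, and let $U\subset\Rd$ be open and nonempty. Then $\INN{\cG}$ is $L^p$-universal for $C^0(U,\Rd)$ if and only if some layer is not affine.
\end{enumerate}
\end{theorem}

The theorem of \cite{Ishikawa} compares target classes for a fixed norm. Theorem~\ref{thm:main} also compares norms. For smooth diffeomorphic layers, universality in $L^\infty$ or in $W^{1,1}$ already implies universality in every $W^{r,\infty}$.

For layers that are not regular, it is still enough to test one map.

\begin{theorem}[One test map]\label{thm:test}
Fix any $\tau\in\Diffc$ with non-constant Jacobian. Assume one of the following.
\begin{enumerate}[(A)]
\item $p<\infty$, and every layer in $\cG$ is a piecewise $C^{r+1}$-diffeomorphism, of class $C^r$ if $r\ge1$.
\item $p=\infty$, and $\cG$ is any set of layers.
\end{enumerate}
Then $\INN{\cG}$ is $W^{r,p}$-universal for $\cD^{r_*}$ if and only if it approximates $\tau$ in $W^{r,p}$. If $r=0$ and $p<\infty$, it then approximates all continuous maps.
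\end{theorem}

These assumptions include all cases of \cite[Theorem~1]{Ishikawa}. One may take $\tau=\phi^1_{\beta e_d}$ for a nonzero smooth bump function $\beta$. This map is at once a flow endpoint, a triangular map and a single-coordinate transformation. Hence Theorem~\ref{thm:test} contains the reductions to those three classes.

The next statement is convenient in applications, since it needs information on a small open set only. We say that a map \emph{bends a segment} if some segment in its domain has an image that lies in no line.

\begin{proposition}[Local criterion]\label{prop:local}
Let $\cG$ be any set of layers. Let $\tau$ be a $C^{\max\{r,2\}}$-diffeomorphism from a convex open set onto its image that bends a segment and has non-constant Jacobian. If $\INN{\cG}$ approximates $\tau$ in $W^{r,\infty}$, then it is $W^{r,\infty}$-universal for $\cD^{r_*}$.
\end{proposition}

These three results are proved in Appendix~\ref{app:main}. The proof in \cite{Ishikawa} uses the simplicity of $\Diffc$ to factor a target into finitely many flow endpoints. We use the following sharper statement, whose elementary proof is in Appendix~\ref{app:oneflow}.

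\begin{theorem}[One flow endpoint]\label{thm:oneflow}
Let $f\in\cD^\infty$ and let $K$ be a compact subset of its domain. There are $W\in\Aff$ and a smooth compactly supported vector field $v$ such that $f=W\circ\phi_v^1$ on $K$. If $f$ preserves orientation, $W$ can be chosen to be a dilation about a point, so that $f|_K$ is a composition of two autonomous flows.
\end{theorem}

\begin{remark}
The number two is optimal, even for uniform approximation. By \cite[Theorem~2.7]{LLZ}, no autonomous flow maps each of two disjoint closed balls of equal radius into a smaller open ball concentric with the other. Some orientation-preserving diffeomorphisms do so, and so does every map uniformly close to one of them.
\end{remark}

\subsection{Implications for Distributional Universality}

The two thresholds in Theorem~\ref{thm:main} correspond to the two topologies on distributions.

\begin{corollary}\label{cor:dist}
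If $\cG$ is $0$-regular, then $\INN{\cG}$ is weakly universal if and only if some layer is not affine. If $\cG$ is $1$-regular, then $\INN{\cG}$ is TV-universal if and only if some layer has non-constant Jacobian.
\end{corollary}

The proofs of this corollary and of the results in the next section are in Appendix~\ref{app:app}.

\section{Application of the General Framework}\label{sec:app}

\subsection{Affine Coupling Flows (ACFs)}

Let $1\le k<d$ and let $s,t\colon\R^k\to\R^{d-k}$ be measurable. The associated ACF is the layer
\[
\Psi_{k,s,t}(y,z):=\bigl(y,\ z\odot\exp(s(y))+t(y)\bigr),\qquad (y,z)\in\R^k\times\R^{d-k},
\]
where the product and the exponential are taken componentwise.

\begin{theorem}[One fixed ACF]\label{thm:acf}
Suppose that, on some open ball of $\R^k$, the maps $s$ and $t$ are $C^{\max\{r,2\}}$ and $\sum_js_j$ is not constant. Then $\INN{\{\Psi_{k,s,t}\}}$ is $W^{r,\infty}$-universal for $\cD^{r_*}$.
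\end{theorem}

This applies, for every $r$, to any two fixed ReLU networks $s,t$ with $\sum_js_j$ non-constant. If $s$ and $t$ range over an $L^\infty$-universal class, as in \cite[Theorem~3]{Ishikawa}, the layers approximate $\Psi_{d-1,y_1,0}$ in $L^\infty$. Proposition~\ref{prop:local} then upgrades the $L^p$-universality proved there to $L^\infty$-universality for $\cD^1$. Non-affine regular additive couplings ($s=0$) fall under case~2 of Theorem~\ref{thm:main}(A).

\subsection{Neural Ordinary Differential Equations (NODEs)}

One can restrict either the depth or the supply of vector fields to a minimum.

\begin{theorem}[NODEs]\label{thm:node}
\begin{enumerate}[(a)]
\item Let $\mathcal H$ be a set of Lipschitz $C^r$ vector fields that is $W^{r,\infty}$-universal for the smooth compactly supported fields. Then $\{W\circ\phi_v^1:W\in\Aff,\ v\in\mathcal H\}$ is $W^{r,\infty}$-universal for $\cD^{r_*}$.
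\item Let $v$ be a Lipschitz vector field on $\Rd$. The finite compositions of forward flows of $v$ and of affine fields are $L^\infty$-universal for the orientation-preserving elements of $\cD^1$ if and only if $\dv v$ is not almost everywhere constant. The same holds if the flows of $-v$ are also allowed.
\end{enumerate}
\end{theorem}

Part (a) strengthens \cite[Theorem~5]{Ishikawa}, where the number of NODE layers is unrestricted.

\subsection{Piecewise Affine Layers}

Call a map \emph{piecewise affine} if it is continuous and is affine on each chamber of a finite hyperplane arrangement. For such layers, the approximation of derivatives meets an additional obstruction.

\begin{theorem}[Piecewise affine layers]\label{thm:pa}
Let $\cG$ consist of piecewise affine homeomorphisms. Let $\Gamma\subset(0,\infty)$ be the multiplicative group generated by the ratios $J_g(x)/J_g(y)$, where $g\in\cG$ and $x,y$ lie in chambers of $g$. Then $\INN{\cG}$ is $L^\infty$-universal for $\cD^1$ if and only if $\Gamma\ne\{1\}$. For each $p\in[1,\infty]$, it is $W^{1,p}$-universal for $\cD^1$ if and only if $\Gamma$ is dense.
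\end{theorem}

For example, the coordinatewise leaky ReLU with one fixed slope $\alpha\in(0,1)$ is universal in $L^\infty$ but not in $W^{1,1}$. The two slopes $1/2$ and $1/3$ together give universality in $W^{1,\infty}$. In particular, the $C^1$ assumption in the definition of $1$-regularity cannot be dropped.

\section{Conclusion}

For regular layers, the approximation power of an INN depends only on whether some layer is non-affine and whether some layer has non-constant Jacobian. For arbitrary layers, $W^{r,\infty}$-universality can be tested on one map.

We do not know whether the Jacobian criterion holds in $L^\infty$ for bi-Lipschitz layers whose inverses are unavailable, or in $W^{1,p}$ for all $C^1$-diffeomorphisms. Except in Theorem~\ref{thm:node}(a), we give no bound on the depth, and our constructions use badly conditioned affine maps. Since most designs are universal, quantitative bounds of this kind are what is needed to compare them.

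\appendix

\section{Approximable maps and tangent fields}\label{app:cone}

Fix a set $\cG$ of layers. For open $U\subset\Rd$, let $\cA_r(U)$ be the set of $f\in C^r(U,\Rd)$ that $\INN{\cG}$ approximates in $W^{r,\infty}$. These maps need not be invertible. We say that $f\in C^r(U,\Rd)$ is a \emph{local limit} of a class if, on every $V\Subset U$, it is a $C^r$-limit of members of the class defined on $V$.

\begin{lemma}\label{lem:comp}
The class $\cA_r$ contains all affine maps, including the singular ones. It is closed under restriction, local limits and composition.
\end{lemma}

\begin{proof}
Only composition needs an argument. Let $h\in\cA_r(U)$ and $f\in\cA_r(U')$ with $h(U)\subset U'$. Given $V\Subset U$, choose $V'\Subset U'$ containing $h(\overline V)$. Take networks $H_n\to h$ in $W^{r,\infty}(V)$ and $F_n\to f$ in $W^{r,\infty}(V')$. For large $n$, the map $H_n$ sends almost every point of $V$ into a fixed compact subset of $V'$.

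If $r\ge1$, both networks have locally $C^{r-1,1}$ representatives, and the composition of these is locally $C^{r-1,1}$. Since $H_n$ pulls null sets back to null sets, this composition represents $F_n\circ H_n$, and the chain rule up to order $r$ holds almost everywhere. For every $r\ge0$, the same property of $H_n$ and the uniform continuity of $D^jf$ on $\overline{V'}$ give $D^jF_n\circ H_n\to D^jf\circ h$ in $L^\infty(V)$ for $j\le r$. Hence $F_n\circ H_n\to f\circ h$ in $W^{r,\infty}(V)$.
\end{proof}

\begin{definition}[Tangent fields]
Let $\cC_r(U)$ be the set of $v\in C^r(U,\Rd)$ such that, for every $V\Subset U$,
\[
\inf_{h\in\cA_r(V)}\|h-\Id-tv\|_{C^r(V)}=o(t)\qquad(t\downarrow0).
\]
\end{definition}

The \emph{conjugate} of a field $v$ by $x\mapsto Lx+b$ is $L^{-1}v(Lx+b)$. We put $[v,w]:=Dw\,v-Dv\,w$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[(a)]
\item $\cC_r(U)$ is a convex cone containing the affine fields. The class $\cC_r$ is closed under restriction, affine conjugation, local limits and convolution with mollifiers.
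\item If $v\in\cC_r(U)$ is smooth and $s>0$, then $\phi_v^s$ belongs to $\cA_r$ on its domain of definition.
\item If $v,w$ are smooth and $\pm v,\pm w\in\cC_r(\Rd)$, then $\pm[v,w]\in\cC_r(\Rd)$.
\item If $v\in\cC_r(U)$ is smooth and $a\in U$, then $x\mapsto D^2v(a)[x,x]$ belongs to $\cC_r(\Rd)$.
\item If $f\in\cA_r$ is $C^{\max\{r,2\}}$ near $a$ and $Df(a)$ is invertible, then $\cC_r(\Rd)$ contains
\[
Q_{f,a}(x):=\tfrac12Df(a)^{-1}D^2f(a)[x,x].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $h_t=\Id+tv+o(t)$ and $k_t=\Id+tw+o(t)$ in $C^r$. On a slightly smaller set we have $v\circ k_t\to v$ in $C^r$, so
\[
h_t\circ k_t=k_t+t\,v\circ k_t+o(t)=\Id+t(v+w)+o(t).
\]
This gives sums. Positive multiples, affine fields, restrictions, conjugates and local limits follow directly from the definition and Lemma~\ref{lem:comp}. A convolution $\rho*v$, where it is defined, is a local limit of convex combinations of translates of $v$.

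(b) Let $V$ be relatively compact in the domain of $\phi_v^s$, and let $V'\Subset U$ contain the trajectories of $\overline V$ up to time $s$. Choose $h_t\in\cA_r(V')$ with $h_t=\Id+tv+o(t)$ in $C^r(V')$.

By the chain rule, a $C^r$ map $u$ induces a map $\hat u$ on the finite-dimensional space of $r$-jets. It sends $(k,Dk,\dots,D^rk)(x)$ to the corresponding jet of $u\circ k$. The assignment $u\mapsto\hat u$ is linear and respects composition. Thus $\hat h_t=\Id+t\hat v+o(t)$ uniformly on bounded sets of jets over $V'$, and the smooth field $\hat v$ has flow $\widehat{\phi_v^t}$.

Put $t=s/N$. Let $\eta_j$ be the largest distance between $(\hat h_t)^j$ and $\widehat{\phi_v^{jt}}$ on the jets of $\Id$ over $\overline V$. As long as the iterates stay in a fixed compact neighborhood of the exact trajectories, $\eta_{j+1}\le(1+Ct)\eta_j+o(t)$. For large $N$ they therefore stay there, and $\eta_N\to0$. So the $N$-th iterate of $h_{s/N}$ tends to $\phi_v^s$ in $C^r(V)$.

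(c) On bounded sets, $\phi_w^{-s}\circ\phi_v^{-s}\circ\phi_w^s\circ\phi_v^s=\Id+s^2[v,w]+O(s^3)$ in $C^r$. Apply (b), and exchange $v$ and $w$ for the other sign.

(d) By (a), the fields $2t^{-2}\bigl(v(a+tx)-v(a)-tDv(a)x\bigr)$ belong to $\cC_r$. Let $t\downarrow0$.

(e) The map $f_t(x):=t^{-1}Df(a)^{-1}\bigl(f(a+tx)-f(a)\bigr)$ belongs to $\cA_r$, and $f_t(0)=0$, $Df_t(0)=I$. On bounded sets, $D^2f_t=tD^2Q_{f,a}+o(t)$ and $D^jf_t=O(t^{j-1})$ for $3\le j\le r$. Hence $f_t=\Id+tQ_{f,a}+o(t)$ in $C^r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oneflow}: one flow endpoint}\label{app:oneflow}

We use the following form of the classical extension theorem.

\begin{fact}[{\cite{Palais}; \cite[Appendix~D.2]{Ishikawa}}]\label{fact:ext}
If $f\in\cD^\infty$ and $K$ is a compact subset of its domain, then $f=A\circ k$ on $K$ for some $A\in\Aff$ and $k\in\Diffc$.
\end{fact}

\begin{lemma}\label{lem:oneflow}
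Let $f\in\cD^\infty$ have domain $U$, and let $K\subset U$ be compact. There are $W\in\Aff$, an open set $\Omega\supset K$ diffeomorphic to $\Rd$, and a complete smooth field $v$ on $\Omega$ such that $f=W\circ\phi_v^1$ on $K$. If $J_f$ is constant, $v$ can be chosen with constant divergence.
\end{lemma}

\begin{proof}
We first find a smooth diffeomorphism $\bar f$ of $\Rd$ that equals $f$ on $K$, is affine on some ball, and has constant Jacobian if $f$ does. Without the last requirement, Fact~\ref{fact:ext} provides it.

Suppose that $J_f$ is constant; after scaling, $J_f=1$. Take a smooth diffeomorphism $\theta\colon\Rd\to U$ and a closed cube $\Delta$ centered at $0$ with $K\subset\theta(\Delta)$. By Fact~\ref{fact:ext}, the maps $\theta|_\Delta$ and $f\circ\theta|_\Delta$ extend to diffeomorphisms $\Theta$ and $H$ of $\Rd$ that are affine outside a compact set. For $u\in\{\Theta,H\}$ put
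\[
T_u(x):=\Bigl(\int_0^{x_1}J_u(s,x')\,ds,\ x'\Bigr).
\]
Since $J_u$ is bounded below, $T_u$ is a diffeomorphism of $\Rd$, and its Jacobian is $J_u$. Moreover $T_\Theta=T_H$ on $\Delta$. So $\bar f:=H\circ T_H^{-1}\circ T_\Theta\circ\Theta^{-1}$ has Jacobian $1$ and equals $f$ on $\theta(\Delta)$. It is affine near $\Theta(x)$ when $|x'|$ is large, because all four factors are affine near the relevant points.

Now let $\bar f=A\in\Aff$ near a point, which we take as the origin, and put $k:=A^{-1}\circ\bar f$. Let $B\supset K$ be a closed ball centered at $0$. Choose $\lambda\in(0,1)$ with $\lambda\max_B\|Dk\|<1$. The diffeomorphism $G:=\lambda k$ equals $\lambda\Id$ near $0$, and its basin $\Omega:=\{x:G^n(x)\to0\}$ is an open set containing $B$. On $\Omega$ define
\[
h(x):=\lambda^{-n}G^n(x)\qquad(n\text{ large}).
\]
The right-hand side is eventually independent of $n$, locally uniformly in $x$. Hence $h$ is an injective local diffeomorphism with $h\circ G=\lambda h$. It maps onto $\Rd$, because $h(G^{-n}(\lambda^ny))=y$ for large $n$.

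Thus $G|_\Omega$ is the time-one map of the complete flow $h^{-1}\circ(\lambda^th)$. Let $v$ be its generator and put $W:=A\circ\lambda^{-1}\Id$. If $J_{\bar f}$ is constant, then $J_k=1$ and $J_h=1$, so $\dv v=d\log\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneflow}]
Multiply $v$ by a function in $C_c^\infty(\Omega)$ that equals $1$ near the trajectories of $K$ up to time one. This proves the first assertion.

If $f$ preserves orientation, then $A\in\Aff^+$ in Fact~\ref{fact:ext}. Cutting off the generator of a path from $\Id$ to $A$ in $\Aff^+$ shows that $A$ agrees on $k(K)$ with an element of $\Diffc$. So we may take $\bar f\in\Diffc$ and $A=\Id$ in the preceding proof, and then $W$ is a dilation.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:test}: the classification}\label{app:main}

A field $P$ is \emph{radial} if $P(x)\in\R x$ for every $x$. A \emph{quadratic field} is a homogeneous polynomial field of degree two. The proof is organized around two properties of $\cG$ and $r$:
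\begin{itemize}
\item[(P1)] $\cC_r(\Rd)$ contains a quadratic field that is not radial.
\item[(P2)] $\cC_r(\Rd)$ contains a quadratic field with nonzero divergence.
\end{itemize}
Step~1 derives approximation from these properties. Steps~2--4 show that, in an $r$-regular family, a non-affine layer gives (P1) and a layer with non-constant Jacobian gives (P2). We first assemble these steps.

\subsection{The overall argument}\label{app:overall}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Properties (P1) and (P2) come from Lemma~\ref{lem:c2} when $r\ge1$, and from Lemmas~\ref{lem:bilip} and~\ref{lem:pw} when $r=0$. Lemma~\ref{lem:lie} then gives the positive assertions of (A) for $p=\infty$, hence for all $p$. Lemma~\ref{lem:lp} gives the positive assertion of (B).

If all layers are affine, so are all networks. The affine maps form a finite-dimensional, hence closed, subspace of $L^1(V)$. This proves case~1 and the rest of (B).

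It remains to prove necessity in case~2. There every network is a locally bi-Lipschitz homeomorphism with constant Jacobian. Suppose that networks $F_n$, with Jacobians $c_n$, converge locally in $W^{r,p}$ to $f\in\cD^\infty$ on its domain $U$. If $r\ge1$, then $DF_n\to Df$ almost everywhere along a subsequence, so $J_f$ is constant. If $r=0$ and $p=\infty$, take a ball $B\Subset U$. For large $n$, the set $F_n(B)$ lies in any given neighborhood of $f(\overline B)$. By the Brouwer degree, it also contains any given compact subset of $f(B)$. Therefore $c_n\to\vol f(B)/\vol B$. This ratio is thus independent of $B$, so $J_f$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Apply Lemma~\ref{lem:c2} to $\tau$, and then Lemma~\ref{lem:lie}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Necessity is trivial. Suppose that $\tau$ is approximated. In case (B), Lemmas~\ref{lem:c2} and~\ref{lem:lie} give the result.

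In case (A) with $r\ge1$, every layer satisfies $Dg=Dg_i$ on $\overline{V_i}$, and these sets cover $\Rd$. So the layers are $C^r$-diffeomorphisms and $\cG$ is $r$-regular. The approximation of $\tau$ excludes cases~1 and~2 of Theorem~\ref{thm:main}(A).

Finally, let $r=0$ and $p<\infty$. We claim that if $h$ is approximated in $L^p$, then so is $\tau\circ h$. Take networks $H_n\to h$ in $L^p(V)$. Since $\tau$ is Lipschitz, $\tau\circ H_n\to\tau\circ h$. A piecewise $C^1$-diffeomorphism pushes a compactly supported measure with bounded density to another such measure, and hence so does $H_n$. So if networks $F_m$ converge to $\tau$ in $L^p_{\rm loc}$, then $F_m\circ H_n\to\tau\circ H_n$ in $L^p(V)$ for fixed $n$. This proves the claim. Starting from $h=\tau$, we conclude that $F\circ\tau$ is approximated for every $F\in\INN{\{\tau\}}$. Given a continuous $f$, apply Theorem~\ref{thm:main}(B) to the family $\{\tau\}$ and the target $f\circ\tau^{-1}$.
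\end{proof}

\subsection{Step 1: From quadratic fields to universality}

\begin{lemma}\label{lem:lie}
If (P1) holds, then $\cA_r$ contains every $f\in\cD^\infty$ with constant Jacobian. If (P1) and (P2) hold, then $\cA_r$ contains $\cD^{r_*}$.
\end{lemma}

\begin{proof}
Let $\fL$ be the set of polynomial fields $v$ with $\pm v\in\cC_r(\Rd)$. By Lemma~\ref{lem:cone}, it is a Lie algebra that contains the affine fields and is invariant under conjugation. We conjugate only by matrices of positive determinant.

Let $P$ be homogeneous of degree $m\ge2$ and not radial. After a conjugation, $P(e_1)=\pm e_2$. Conjugate further by $\diag(s^{\omega_1},\dots,s^{\omega_d})$, where $\omega=(1,m,\frac32,\dots,\frac32)$. This multiplies the monomial $x^\alpha e_k$ by $s^{\alpha\cdot\omega-\omega_k}$. For $|\alpha|=m$ the exponent is positive, except for $x_1^me_2$, where it is zero. Letting $s\downarrow0$, we find that
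\begin{equation}\label{eq:degenerate}
\text{one of }\pm x_1^me_2\text{ is a limit of conjugates of }P.
\end{equation}

Call $\ell(x)^mw$ a \emph{shear field} if $\ell\neq0$ is a linear form, $w\ne0$ is a vector, and $\ell(w)=0$. Each shear field is conjugate to $\pm x_1^me_2$. Conjugation by $E:=\diag(-1,-1,1,\dots,1)$ reverses the sign of $x_1^2e_2$. So (P1) and \eqref{eq:degenerate} show that $\fL$ contains all shear fields of degree two. If it contains those of degree $m\ge2$, it contains
\[
[x_1^me_2,\ x_2^2e_1]=2x_1^mx_2\,e_1-mx_1^{m-1}x_2^2\,e_2.
\]
This field has degree $m+1$, and its value at $e_1+e_2$ shows that it is not radial. By \eqref{eq:degenerate} and induction, $\fL$ contains all shear fields.

The field $\partial_ju\,e_i-\partial_iu\,e_j$ is a shear field or zero when $u$ is a power of a linear form. Such powers span the polynomials, so this field lies in $\fL$ for every polynomial $u$. Let $\Omega\subset\Rd$ be diffeomorphic to $\Rd$. By the Poincar\'e lemma, every smooth divergence-free field on $\Omega$ is a sum of fields of this form with smooth $u$, and the $u$ can be taken polynomial if the field is. Polynomials are dense in $C^\infty(\Omega)$. Hence $\fL$ contains all divergence-free polynomial fields, and, adding multiples of $x$, we see that $\cC_r(\Omega)$ contains all smooth fields of constant divergence. Lemmas~\ref{lem:oneflow} and~\ref{lem:cone}(b) now give the first assertion.

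Assume (P2) as well. After a conjugation, $\cC_r(\Rd)$ contains a quadratic field $Q$ with $\dv Q=x_1$. Its conjugate $Q'$ by $E$ has divergence $-x_1$, so $Q+Q'\in\fL$. Therefore $-Q=Q'-(Q+Q')\in\cC_r(\Rd)$, that is, $Q\in\fL$. For a divergence-free polynomial field $w$ we have $\dv[w,Q]=w_1$. Here $w_1$ can be any polynomial: take $w_2=-\int_0^{x_2}\partial_1w_1\,dx_2$ and the other components zero. So every polynomial is the divergence of an element of $\fL$, and $\fL$ contains all polynomial fields. As before, $\cD^\infty\subset\cA_r$.

Finally, for $k\ge1$, a $C^k$-diffeomorphism between smooth manifolds is a $C^k$-limit of smooth diffeomorphisms \cite[Chapter~2, Theorem~2.7]{Hirsch}. Applied to an element of $\cD^{r_*}$ and to a parametrization of its domain, this shows that it is a local limit of $\cD^\infty$.
\end{proof}

\begin{lemma}\label{lem:lp}
If (P1) holds for $r=0$, then $\INN{\cG}$ approximates every continuous map in $L^p$ for $p<\infty$.
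\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:comp} and~\ref{lem:lie}, $\cA_0$ contains the coordinate projections and the shears $x\mapsto x+u(x)e_j$ with $u$ continuous and independent of $x_j$. After extension and scaling, the target is a continuous map $f$ on $[0,1]^d$ with $|f|\le M$.

Let $\eps\in(0,1)$. Choose finitely many disjoint short closed intervals in $[0,1]$ such that their $d$-fold products $\Delta$ have total volume at least $1-\eps$, and $f$ oscillates by less than $\eps/2$ on each $\Delta$. Choose points $z_\Delta$ with distinct first coordinates and $|f-z_\Delta|\le\eps$ on $\Delta$.

Let $q\colon\R^{d-1}\to\R$ be continuous and equal to distinct even integers on the $(d-1)$-fold products of the intervals. Then $y(x):=x_d+q(x_1,\dots,x_{d-1})$ maps the sets $\Delta$ to disjoint compact intervals. Take continuous maps $c\colon\R\to\R$ and $k\colon\R\to\R^{d-1}$, bounded by $M+1$, with $c=(z_\Delta)_1$ on $y(\Delta)$ and $k((z_\Delta)_1)=z_\Delta'$. Each arrow in
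\[
x\longmapsto y(x)e_d\longmapsto c(y(x))e_1\longmapsto\bigl(c(y(x)),\,k(c(y(x)))\bigr)
\]
is a composition of shears and projections. The resulting map lies in $\cA_0$, is bounded by $2M+2$, and equals $z_\Delta$ on $\Delta$. Its $L^p$-distance from $f$ is at most $\eps+(3M+2)\eps^{1/p}$.
\end{proof}

\subsection{Step 2: Differentiable layers}

\begin{fact}[{\cite[Theorem~2.6.3]{Berger}}]\label{fact:aff}
For $d\ge2$, a bijection of $\Rd$ that maps collinear points to collinear points is affine.
\end{fact}

We also note a consequence of Definition~\ref{def:pw}. Suppose that a map agrees, on each set of a locally finite closed cover, with a $C^1$ map defined near that set. Then its pointwise Lipschitz constants are locally bounded, so it is locally Lipschitz. Hence a homeomorphism that is a piecewise $C^1$-diffeomorphism is locally bi-Lipschitz, and a layer in a $1$-regular family has a locally Lipschitz derivative. In particular, the next lemma applies to every layer of an $r$-regular family with $r\ge1$.

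\begin{lemma}\label{lem:c2}
Let $U$ be convex and open, and let $g\in\cA_r(U)$ be a $C^1$-diffeomorphism onto its image. Assume that $Dg$ is locally Lipschitz and that $g$ is $C^{\max\{r,2\}}$ on an open set $O$ of full measure in $U$. If $g$ bends a segment, and in particular if it is a non-affine bijection of $\Rd$, then (P1) holds. If $J_g$ is not constant, then (P2) holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cone}(e), $Q_{g,a}\in\cC_r(\Rd)$ for $a\in O$. Suppose that all these fields are radial, and fix $e\ne0$. For almost every line $s\mapsto a+se$, the curve $\gamma(s):=g(a+se)$ satisfies $\gamma''\in\R\gamma'$ almost everywhere. Its unit tangent is locally Lipschitz with zero derivative, so the curve is straight. By continuity, $g$ bends no segment. With Fact~\ref{fact:aff}, this proves the first assertion.

For the second, note that $\dv Q_{g,a}(x)=x\cdot\nabla\log J_g(a)$. If the locally Lipschitz function $\log J_g$ is not constant, its gradient is nonzero at some $a\in O$.
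\end{proof}

Without second derivatives, we magnify at different rates along a line and across it.

\begin{lemma}\label{lem:c1}
If $\cA_0$ contains a non-affine $C^1$-diffeomorphism $g$ of $\Rd$, then (P1) holds for $r=0$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:aff}, the image of some line has a point near which it is not straight. After affine changes of the source and the target, the line is $\R e_1$, the point is $g(0)=0$, and $Dg(0)=I$. Near $0$ we have
\[
g(\kappa(s),0)=(s,\psi(s)),
\]
where $\kappa$ and $\psi$ are $C^1$, $\kappa(0)=0$, $\kappa'(0)=1$, and $\psi$ is not affine on any neighborhood of $0$.

For a compact interval $I$, let $c_I$ be the affine map that agrees with $\psi$ at the endpoints, and put $E_\psi(I):=\max_I|\psi-c_I|$. Since $\psi$ is $C^1$, the ratio $E_\psi(I)/|I|$ tends to zero uniformly as $|I|\to0$. So, for large $n$, it attains a positive maximum among the subintervals of $[-1/n,1/n]$, say at $I_n=[s_n,s_n+\lambda_n]$. Put $\mu_n:=E_\psi(I_n)$, so that $\mu_n/\lambda_n\to0$, and define
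\[
\varphi_n(u):=\mu_n^{-1}(\psi-c_{I_n})(s_n+\lambda_nu),\qquad u\in[0,1].
\]
Then $\varphi_n(0)=\varphi_n(1)=0$ and $\max|\varphi_n|=1$. By maximality, $E_{\varphi_n}(I)\le|I|$ for every $I\subset[0,1]$. Passing from an interval to one of its halves therefore changes the slope of the chord by at most $2$. On a dyadic interval of length $2^{-j}$, the chord has slope at most $2j$, and $\varphi_n$ oscillates by at most $(2j+2)2^{-j}$. By the Arzel\`a--Ascoli theorem we may assume that $\varphi_n\to\varphi$ uniformly. The limit vanishes at both endpoints and has maximum norm $1$, so it is not affine.

Consider the invertible affine maps
\[
A_n(x):=(\kappa(s_n)+\lambda_nx_1,\ \mu_nx'),\qquad
\tilde A_n(y):=\Bigl(\frac{y_1-s_n}{\lambda_n},\ \frac{y'-c_{I_n}(y_1)}{\mu_n}\Bigr).
\]
Since $Dg$ is continuous at $0$, uniformly on compact subsets of $(0,1)\times\R^{d-1}$ we have
\[
g(A_n(x))=(s,\psi(s))+\mu_n(0,x')+o(\mu_n),\qquad\text{where } s=s_n+\lambda_n(x_1+o(1)).
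\]
The slopes of the $c_{I_n}$ are bounded, so $\tilde A_n\circ g\circ A_n\to(x_1,x'+\varphi(x_1))$. This limit belongs to $\cA_0$. Rescaling $x'$ shows that $(x_1,x'+t\varphi(x_1))\in\cA_0$ for all $t>0$, and hence $(0,\varphi(x_1))\in\cC_0$. A sufficiently narrow mollification $(0,\tilde\varphi(x_1))$ has $\tilde\varphi''(a)\ne0$ for some $a$. By Lemma~\ref{lem:cone}(d), the non-radial field $x_1^2\,(0,\tilde\varphi''(a))$ belongs to $\cC_0(\Rd)$.
\end{proof}

\subsection{Step 3: Bi-Lipschitz layers}

Difference quotients of a Lipschitz map converge in $L^1$, but in general not uniformly. The next lemma turns such convergence into uniform approximation.

\begin{lemma}[Random averaging]\label{lem:random}
Let $h_t=\Id+tv_t\in\cA_0(\Rd)$ for $0<t\le1$. Suppose that, on every compact set, the $v_t$ are uniformly bounded, the $h_t$ are uniformly Lipschitz, and $v_t\to v$ in $L^1$ as $t\downarrow0$. Then $\rho*v\in\cC_0(\Rd)$ for every mollifier $\rho$.
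\end{lemma}

\begin{proof}
Fix a closed ball $B$. Let $B'$ be its closed $1$-neighborhood, and let $K$ be a closed ball containing $B'-\operatorname{supp}\rho$. Take $M,L\ge1$ such that, on $K$, $|v_t|\le M$ and $h_t$ is $L$-Lipschitz for all $t$. Let $\Lambda$ be a Lipschitz constant of $\rho*v$ on $B$.

Given $\eps>0$, choose $\theta>0$ with $2L^de^{-\theta\eps}\le\frac12$, and put $\delta:=\min\{\eps,e^{-2M\theta}\}$. Choose a continuous field $w$ with $|w|\le M$ and
\[
\|\rho\|_\infty\|v-w\|_{L^1(K)}<\delta.
\]
The same inequality holds with $v_t$ in place of $v$ when $t$ is small. Choose $s_0\in(0,1/M]$ such that $|w(y)-w(z)|\le\eps$ whenever $y,z\in K$ and $|y-z|\le Ms_0$. Fix $s\in(0,s_0]$.

Let $N$ be large, put $t:=s/N$, and let $a_1,\dots,a_N$ be independent random vectors with density $\rho$. Define $X_0(x):=x$ and
\[
X_k(x):=h_t(X_{k-1}(x)-a_k)+a_k=X_{k-1}(x)+t\,v_t(X_{k-1}(x)-a_k).
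\]
Every realization of $X_N$ belongs to $\cA_0$. By induction, $|X_k(x)-x|\le Mkt\le1$ for $x\in B$. So all arguments of $h_t$ lie in $K$, and $X_N$ is $L^N$-Lipschitz on $B$.

For $x\in B$ put $Z_k(x):=|v_t-w|(X_{k-1}(x)-a_k)\in[0,2M]$. Given $a_1,\dots,a_{k-1}$, its expectation is at most $\|\rho\|_\infty\|v_t-w\|_{L^1(K)}\le\delta$. By convexity, $e^{\theta z}\le1+ze^{2M\theta}$ on $[0,2M]$. So the conditional expectation of $e^{\theta Z_k(x)}$ is at most $2$, and Markov's inequality gives
\[
\mathbb P\Bigl(\sum_{k=1}^NZ_k(x)>\eps N\Bigr)\le(2e^{-\theta\eps})^N\le(2L^d)^{-N}.
\]
The ball $B$ has an $\eps sL^{-N}$-net with at most $CL^{dN}$ points, where $C$ does not depend on $N$. With probability at least $1-C2^{-N}$, therefore,
\begin{equation}\label{eq:net}
\frac1N\sum_{k=1}^NZ_k(x)\le\eps\qquad\text{at every point $x$ of the net.}
\end{equation}
By the law of large numbers and the uniform continuity of $w$ on $K$, with probability tending to one,
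\begin{equation}\label{eq:lln}
\sup_{x\in B}\Bigl|\frac1N\sum_{k=1}^Nw(x-a_k)-\rho*w(x)\Bigr|\le\eps.
\end{equation}

Fix $N$ and a realization that satisfy both. At a point $x$ of the net, start from
\[
X_N(x)-x=\frac sN\sum_{k=1}^Nv_t(X_{k-1}(x)-a_k).
\]
Replace, in turn, $v_t$ by $w$, the point $X_{k-1}(x)$ by $x$, the average by $\rho*w(x)$, and $\rho*w$ by $\rho*v$. Each replacement costs at most $\eps s$, by \eqref{eq:net}, the choice of $s_0$, \eqref{eq:lln}, and the choice of $w$, respectively. The map $X_N-\Id-s\,\rho*v$ is $(L^N+1+\Lambda)$-Lipschitz on $B$. Passing from the net to $B$ gives
\[
\sup_B|X_N-\Id-s\,\rho*v|\le(6+\Lambda)\eps s.
\]
Since $\eps>0$ and $s\in(0,s_0]$ were arbitrary, $\rho*v\in\cC_0(\Rd)$.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $u\in\cC_0(\Rd)$ be smooth, and let $r=0$. If (P1) fails, then $u$ is a polynomial of degree at most two. If (P2) fails, then $\dv u$ is constant.
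\end{lemma}

\begin{proof}
If (P1) fails, Lemma~\ref{lem:cone}(d) gives $D^2u(a)[x,x]\in\R x$ for all $a$ and $x$. Differentiating in $a$, we see that $T:=D^3u(a)$ satisfies $T[y,x,x]\in\R x$. Write $T[x,x,x]=q(x)x$, with $q$ smooth for $x\ne0$. Differentiation in $x$ gives
\[
3T[y,x,x]=(Dq(x)y)\,x+q(x)\,y.
\]
Taking $y\notin\R x$ yields $q(x)=0$, so $T=0$. The second assertion follows because the divergence of $x\mapsto D^2u(a)[x,x]$ is $2x\cdot\nabla\dv u(a)$.
\end{proof}

\begin{lemma}\label{lem:bilip}
Let $r=0$, and let $g$ be a locally bi-Lipschitz homeomorphism of $\Rd$ with $g,g^{-1}\in\cA_0$. If $g$ is not affine, then (P1) holds. If $J_g$ is not constant, then (P2) holds.
\end{lemma}

\begin{proof}
For an affine field $Y$, put $h_t:=g\circ(\Id+tY)\circ g^{-1}\in\cA_0$. By Rademacher's theorem and dominated convergence, Lemma~\ref{lem:random} applies with the limit
\[
v_Y:=(Dg\,Y)\circ g^{-1}.
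\]
Thus all mollifications of $v_Y$ belong to $\cC_0(\Rd)$.

Suppose that (P1) fails. By Lemma~\ref{lem:radial}, these mollifications are polynomials of degree at most two, so $v_Y$ equals such a polynomial almost everywhere. Then each weak derivative $\partial_jg=v_{e_j}\circ g$ has a continuous representative. Hence $g$ is $C^1$, and it is a diffeomorphism because it is locally bi-Lipschitz. By Lemma~\ref{lem:c1}, $g$ is affine.

Suppose that (P2) fails. By Lemma~\ref{lem:radial}, the distribution $\dv v_Y$ is a constant $c_Y$. Since $v_Y$ is locally bounded, we may test it against the Lipschitz function $\chi\circ g^{-1}$, where $\chi\in C_c^\infty(\Rd)$. Changing variables, we obtain
\[
-\int J_g\,Y\cdot\nabla\chi\,dx=c_Y\int J_g\,\chi\,dx,
\]
that is, $\dv(J_gY)=c_YJ_g$. The choices $Y=e_j$ give $J_g=Ce^{b\cdot x}$ almost everywhere, for some $C>0$ and $b\in\Rd$. The choice $Y(x)=x$ then shows that $d+b\cdot x$ is constant. So $b=0$ and $J_g$ is constant.
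\end{proof}

\subsection{Step 4: Piecewise differentiable layers}

Here the inverse of the layer is not available. We reduce to maps of the form
\begin{equation}\label{eq:relu}
R(x)=x+\ell(x)_+\,w,\qquad 1+\ell(w)>0,
\end{equation}
where $\ell\ne0$ is a linear form and $w\ne0$. Such a map is bi-Lipschitz, and checking the two half-spaces gives
\begin{equation}\label{eq:reluinv}
R^{-1}(x)=-(I+w\ell)^{-1}R(-x).
\end{equation}
So Lemma~\ref{lem:bilip} applies to $R$ as soon as $R\in\cA_0$.

\begin{lemma}\label{lem:pw}
Let $r=0$, and let $g\in\cA_0$ be a homeomorphism of $\Rd$ and a piecewise $C^1$-diffeomorphism. If $g$ is not affine, then (P1) holds. If $J_g$ is not constant, then (P2) holds.
\end{lemma}

\begin{proof}
Let $V_i$ and $g_i$ be as in Definition~\ref{def:pw}, and put $I(a):=\{i:a\in\overline{V_i}\}$. This set is finite and nonempty, and $I(x)\subset I(a)$ for $x$ near $a$. Recall that $g$ is locally bi-Lipschitz.

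\emph{Proof of (P1).} Put $g_{b,\lambda}(x):=(g(b+\lambda x)-g(b))/\lambda$. Let $\mathcal B(a)$ be the set of locally uniform limits of these maps as $b\to a$ and $\lambda\downarrow0$. It is the intersection, over $\eta\in(0,1]$, of the closures of $\{g_{b,\lambda}:|b-a|<\eta,\ 0<\lambda<\eta\}$. These closures are nested, connected, and compact by the Arzel\`a--Ascoli theorem. So $\mathcal B(a)$ is nonempty and connected.

Every $G\in\mathcal B(a)$ is bi-Lipschitz, fixes $0$, and belongs to $\cA_0$. For $i\in I(a)$,
\[
\frac{g_i(b+\lambda x)-g(b)}{\lambda}=\frac{g_i(b)-g(b)}{\lambda}+Dg_i(a)x+o(1).
\]
Pass to a subsequence along which each constant term converges or tends to infinity. We see that $G$ is a continuous selection of finitely many affine maps, with linear parts among the $Dg_i(a)$. Two distinct affine maps agree only within a hyperplane, so $G$ is piecewise affine.

Suppose first that all these limits, for all $a$, are affine. Then each $\mathcal B(a)$ is finite and connected, so it consists of one linear map. This says that $g$ is strictly differentiable at every point, hence $C^1$, and Lemma~\ref{lem:c1} applies.

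Otherwise some $G$ has different linear parts on two adjacent chambers. Magnify $G$ at a relative interior point of their common facet, and compose with a linear map. We obtain an element of $\cA_0$ of the form \eqref{eq:relu}, where the inequality follows from injectivity. Lemma~\ref{lem:bilip} gives (P1).

\emph{Proof of (P2).} Since $J_g$ is not constant, $g$ is not affine, and so (P1) holds. By Lemma~\ref{lem:lie}, all elements of $\cD^\infty$ with constant Jacobian are at our disposal.

We first find a ball on which $g$ can be smoothed. Let $\cK(x)$ be the convex hull of $\{Dg_i(x):i\in I(x)\}$, and let $\Sigma$ be the set of $x$ for which $\cK(x)$ contains a singular matrix. This set is closed. The determinants of the $Dg_i(x)$, $i\in I(x)$, all have the same sign, since $g$ is a homeomorphism. Suppose that the rows of all differences $Dg_i(x)-Dg_j(x)$, $i,j\in I(x)$, are multiples of one linear form $\ell$. Then $\cK(x)$ lies in a set $\{A+w\ell:w\in\Rd\}$, on which the determinant is affine in $w$, and so $x\notin\Sigma$.

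At a point of $\Sigma$, therefore, two scalar components of the maps $g_i-g_j$ vanish and have independent gradients. So $\Sigma$ is covered by countably many $C^1$ submanifolds of codimension two, and it has zero $(d-1)$-dimensional Hausdorff measure. Its complement is thus connected and of full measure. Each point of the complement lies in a ball on which $Dg$ belongs almost everywhere to a compact convex set $\cK$ of invertible matrices. By connectedness, $J_g$ is non-constant on one such ball $B$.

Choose $a_\pm\in B\cap\bigcup_iV_i$ with different Jacobians. After precomposing $g$ with a similarity, $a_\pm=\pm e_1$. Put $J_\pm:=J_g(\pm e_1)$. Shrink $B$ slightly, so that the mollifications $g^\delta$ of $g$ at small scales $\delta$ satisfy $Dg^\delta\in\cK$ on $B$. By the convexity of $B$ and $\cK$,
\[
|g^\delta(x)-g^\delta(y)|\ge c|x-y|\qquad(x,y\in B),
\]
with $c>0$ independent of $\delta$. So $g^\delta|_B$ is a smooth embedding, and $(g^\delta)^{-1}\circ g\to\Id$ uniformly on compact subsets of $B$.

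Next we send the two halves of a cube close to $e_1$ and $-e_1$. Fix an open cube $\Delta$ centered at $0$. With $p_n(s):=\tanh(ns)$, put
\[
P_n(x):=\bigl(p_n(x_1),\ \mu_nx_2/p_n'(x_1),\ \mu_nx_3,\dots,\mu_nx_d\bigr).
\]
Here $\mu_n>0$ is so small that $P_n(\overline\Delta)$ lies in $B$ and within $1/n$ of the first axis. The embedding $P_n$ has constant Jacobian $\mu_n^{d-1}$. Define an embedding of $\Delta$ by
\[
T_{n,\delta}(x):=\Bigl(\int_0^{x_1}J_{g^\delta}(P_n(s,x'))\,ds,\ x'\Bigr).
\]
The map $S:=T_{n,\delta}\circ(g^\delta\circ P_n)^{-1}$, defined on $g^\delta(P_n(\Delta))$, belongs to $\cD^\infty$ and has constant Jacobian $\mu_n^{1-d}$. Hence $P_n,S\in\cA_0$.

Given $V\Subset\Delta$, choose $\delta=\delta_n\le1/n$ so small that
\[
k_n:=P_n^{-1}\circ(g^{\delta})^{-1}\circ g\circ P_n
\]
is defined on $V$, maps $V$ into $\Delta$, and is within $1/n$ of $\Id$ there. Then $T_{n,\delta_n}\circ k_n=S\circ g\circ P_n\in\cA_0(V)$.

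The integrand in $T_{n,\delta_n}$ is bounded uniformly in $n$. Since $g$ is $C^1$ near $\pm e_1$, it tends to $J_\pm$ uniformly on $\{(s,x')\in\Delta:\pm s\ge\eta\}$ for each $\eta>0$. So $T_{n,\delta_n}$ converges uniformly on $\Delta$ to
\[
T(x):=\bigl(J_+\,(x_1)_+-J_-\,(-x_1)_+,\ x'\bigr).
\]
As $\Delta$ and $V$ were arbitrary, $T\in\cA_0(\Rd)$. Up to a linear map, $T$ has the form \eqref{eq:relu}, and its Jacobian is not constant. Lemma~\ref{lem:bilip} gives (P2).
\end{proof}

\section{Proofs for distributions and for specific architectures}\label{app:app}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
By \cite[Proposition~2]{Ishikawa}, $L^p$-universality for continuous maps implies weak universality. By \cite[Corollary~2]{Ishikawa}, $W^{1,\infty}$-universality for $\cD^1$ implies TV-universality when the layers are $C^1$-diffeomorphisms. With Theorem~\ref{thm:main}, this proves sufficiency.

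Affine images of a Gaussian measure, and their weak limits, are possibly degenerate Gaussians. So affine layers are not weakly universal. A network with constant Jacobian sends the uniform distribution on a cube to a distribution whose density takes only two values, $0$ and some $c>0$. Consider the density equal to $1/3$ and $2/3$ on two disjoint unit cubes. The $L^1$-distance between these two densities is at least
\[
\min\{\tfrac13,|c-\tfrac13|\}+\min\{\tfrac23,|c-\tfrac23|\}\ge\tfrac13.
\]
So such networks are not TV-universal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acf}]
Let $B$ be the given ball, and let $\tau$ be the restriction of $\Psi_{k,s,t}$ to $B\times\R^{d-k}$. Its Jacobian $\exp\sum_js_j$ is not constant. Suppose that $\tau$ bends no segment. Since $\tau$ preserves $y$, each function $z_je^{s_j(y)}+t_j(y)$ is then affine along every segment on which $y$ varies. Its Hessian therefore vanishes. The mixed derivatives in $z_j$ and $y$ show that every $s_j$ is constant on $B$, a contradiction. Now apply Proposition~\ref{prop:local}.
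\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
(a) As at the end of the proof of Lemma~\ref{lem:lie}, we may assume that the target is smooth. By Theorem~\ref{thm:oneflow}, it equals $W\circ\phi_v^1$ near a given compact set. Choose $v_n\in\mathcal H$ converging to $v$ locally in $C^r$. In the notation of Lemma~\ref{lem:cone}(b), $\hat v_n\to\hat v$ locally uniformly, and $\hat v$ is locally Lipschitz. Gr\"onwall's inequality in the space of jets gives $\phi_{v_n}^1\to\phi_v^1$ locally in $C^r$.

(b) If $\dv v=c$ almost everywhere, then the mollifications of $v$ have divergence $c$. In the limit, $\phi_v^t$ multiplies volumes by $e^{ct}$ for all $t\in\R$. The volume argument in Section~\ref{app:overall} rules out universality.

Conversely, suppose that $\dv v$ is not constant. The flows of affine fields generate $\Aff^+$. Define $\cA_0$ and $\cC_0$ using the compositions in the statement. Closure under composition and local limits is unchanged. The proofs of Lemma~\ref{lem:cone}(a)--(d) and Lemmas~\ref{lem:lie} and~\ref{lem:radial} remain valid, with conjugations in $\Aff^+$ and orientation-preserving targets. Indeed, the map $W$ of Lemma~\ref{lem:oneflow} preserves orientation whenever the target does.

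Since $\phi_v^t=\Id+tv+o(t)$ locally uniformly, $v\in\cC_0(\Rd)$. Some mollification $u$ of $v$ has non-constant divergence. This field is globally Lipschitz and not affine, so it is not a polynomial. By Lemma~\ref{lem:radial}, both (P1) and (P2) hold, and Lemma~\ref{lem:lie} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pa}]
The assertion about $L^\infty$ is a case of Theorem~\ref{thm:main}.

If $\Gamma$ is not dense, it is closed and discrete in $(0,\infty)$. Every network $F$ satisfies $J_F(x)/J_F(y)\in\Gamma$ for $x,y$ outside a null set. If $f\in\cD^1$ is approximated in $W^{1,p}$, almost everywhere convergence of the derivatives along a subsequence gives the same property for $f$. By continuity, $J_f$ is constant. So the model is not universal.

Suppose that $\Gamma$ is dense, and put $R_\alpha(x):=x+(\alpha-1)(x_1)_+e_1$. Let $\Gamma'$ be the set of $\alpha>0$ such that $R_\alpha$ agrees with a network on every bounded set. It is a group, by \eqref{eq:reluinv} and the identity $R_\alpha\circ R_\beta=R_{\alpha\beta}$.

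Consider two adjacent chambers of a layer whose Jacobians have ratio $\alpha\ne1$. Near a relative interior point of their common facet, the layer is affinely equivalent to a map \eqref{eq:relu} with $1+\ell(w)=\alpha$. That map is linearly conjugate to $R_\alpha$. Since $R_\alpha$ is positively homogeneous, $\alpha\in\Gamma'$. Any two chambers are joined by a chain of adjacent ones, so $\Gamma\subset\Gamma'$.

By composing translates of the maps $R_\alpha$ with an affine map, we obtain on bounded sets every map $(u(x_1),x')$ in which $u$ is piecewise affine with slopes in $\Gamma$. Since $\Gamma$ is dense, these maps approximate $(e^{x_1},x')$ in $W^{1,\infty}$. That map bends a segment and has non-constant Jacobian, so Proposition~\ref{prop:local} applies with $r=1$.
\end{proof}

\end{document}
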